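# Lower Bounds for Penalised Predictions in Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson (2024) confines the forecasts of a PD-NJ-ODE to a convex set $Q$ by projection, or pushes them towards $Q$ with a penalty of weight $\lambda$. Both methods converge as the networks grow. We show that they can require very different network sizes. In our worst-case examples a small network is accurate and its projection is exact, yet far larger networks that nearly stay in $Q$ without a projection are hardly better than a constant.

1. For every compact convex $Q$ of dimension at least two and every $m$, there is such an example in which two neurons, one linear and one quadratic, compete against all one-hidden-layer networks of width $m$. The weights and the continuous activations are unrestricted.
2. In fixed dimension $d\ge3$ and for $L$-Lipschitz forecasts, one hidden layer can require a width of order $L^{d-2}$. Order $L^{d-1}$ always suffices if the activations may be chosen freely.
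3. For the full recurrent model with fixed depth, a Lipschitz activation and bounded weights, there is a polytope with exponentially many vertices on which the required size is exponential in $d$.

Penalising the squared distance to $Q$ can increase the root mean square error by a factor of order at most $\sqrt{1+\lambda}$. The first and third examples attain this order.

## 1. Introduction

If a small network predicts a process in a convex set $Q$ accurately, is there a network of similar size that is accurate and also stays in $Q$?

With a final projection layer the answer is yes, because projecting onto $Q$ never increases the distance to a point of $Q$. Theorem 10 of Andersson (2024) rests on this fact. His Theorem 20 proves convergence for an alternative, in which the architecture is unchanged and predictions outside $Q$ are penalised with weight $\lambda$. In Section 8.5 he suggests that, as far as training is concerned, a very large $\lambda$ acts like a projection.

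We ask whether the guarantee for the penalty can be raised to that for the projection. Suppose a small network has root mean square error $\varepsilon$. A direct comparison shows that the penalised minimiser has error $O(\varepsilon\sqrt{1+\lambda})$. We prove that this is sharp. Once $\lambda$ is much larger than $\varepsilon^{-2}$, the penalised model can be almost as poor as a constant forecast, even if it is far larger than the small network. Projecting it at inference time does not repair the loss.

The cause is a small proportion of inputs on which the small network overshoots. A projection corrects those inputs alone. In the first and third examples, networks without a projection can do essentially nothing better than shrink every forecast towards the centre of $Q$.

Section 2 recalls the model and earlier work, and Section 3 fixes notation. Section 4 gives the *unbounded separation* for one hidden layer, Section 5 the *dependence on dimension and steepness*, and Section 6 the bound for *the full architecture*. These three sections treat a single prediction step. Section 7 turns the examples into processes and states the consequences for the penalised objective. Section 8 concludes.

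## 2. Background

### 2.1 The PD-NJ-ODE Model and the Penalty

The PD-NJ-ODE of Krach et al. (2022) has a latent state $H_t$. A network $\rho$ resets this state at time $0$ and at each observation. Between observations its derivative is given by a network $f$, and a readout network maps it to the forecast $Y_t$. The inputs of $\rho$ and $f$ are the latent state, time variables, the initial value $X_0$ and a truncated signature of the observations. Their outputs are clipped to balls of trainable radius.

Before the first observation after time $0$, the signature is $(1,0,0,\dots)$. The forecast therefore has the form

$$Y_t=N_t(X_0)\tag{1}$$

for a map $N_t$ determined by the weights and continuous in $t$.

Our processes have horizon $2$ and one further complete observation, at a time $t_1$. With the squared distance as penalising function, the objective (4) of Andersson (2024) becomes

$$\Psi'(Y)=\mathbb E\Big[\big(|X_{t_1}-Y_{t_1}|+|Y_{t_1}-Y_{t_1-}|\big)^2\Big]+\lambda\,\mathbb E\int_0^2\operatorname{dist}(Y_t,Q)^2\,dt.\tag{2}$$

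### 2.2 Earlier Work

Feasibility layers are studied by Min and Azizan (2024) and Schneider and Kuhn (2026), among others. Our question is the cost of omitting such a layer. In one variable, positivity is known to slow down $L^p$ approximation by polynomials (Hu et al., 1996).

The closest results for networks are depth separations (Eldan and Shamir, 2016; Daniely, 2017; Safran and Shamir, 2017). Safran (2026) recently obtained an exponential separation with unrestricted weights on a compact domain of exponential radius. These theorems give targets that no small shallow network approximates to the stated accuracy. Our targets *are* approximated to any prescribed accuracy $\varepsilon$ by a very small shallow network. The range constraint then forces almost the error of a constant. To our knowledge, separations of this kind have not been proved before.

Several tools are borrowed.

- Section 4 uses the differential equation satisfied by sums of ridge functions (Diaconis and Shahshahani, 1984).
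- Lemma 5 is an explicit form of a comparison between ridge and polynomial approximation of radial functions (Oskolkov, 1997; Konovalov et al., 2008). We prove it with a rank–trace inequality, in the spirit of Vybíral (2020).
- Symmetrising and then bounding the derivative of a polynomial is the method of Nisan and Szegedy (1994). In that literature, boundedness away from the inputs of interest is known to matter (Bun et al., 2018).
- Section 6 uses the counting idea behind lower bounds for approximate membership testers (Carter et al., 1978).

## 3. Technical Considerations

Throughout, $Q\subset\mathbb R^d$ is compact and convex with $0\in Q$, and $P$ is the Euclidean projection onto $Q$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

### 3.1 Error and Violation

A *problem* consists of a random input $Z\in Q$ and a Lipschitz target $F:Q\to Q$ with $|F|\le1$. It is *generated by* $N_0$ if $F=P\circ N_0$. The *error* and the *violation* of a map $N$ are

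$$\mathcal E(N)=\|N(Z)-F(Z)\|_{L^2},\qquad \mathcal V(N)=\|\operatorname{dist}(N(Z),Q)\|_{L^2}.$$

We have $\mathcal V\le\mathcal E$, and the zero forecast satisfies $\mathcal E(0)\le1$.

Suppose $\mathcal E(N_0)\le\varepsilon$. Both functionals are convex, so shrinking by a factor $a\in[0,1]$ gives

$$\mathcal E(aN_0)\le1-a+a\varepsilon,\qquad \mathcal V(aN_0)\le a\varepsilon.$$

The next definition says that a class has nothing noticeably better to offer.

**Definition 1** *A problem is $(\varepsilon,\eta)$-hard for a class $\mathcal G$ if*

$$\mathcal E(N)+\mathcal V(N)/\varepsilon\ge1-\eta\qquad\text{for all }N\in\mathcal G.$$

In particular, every $Q$-valued member of $\mathcal G$ then has error at least $1-\eta$.

### 3.2 A Fact About Convex Sets

We call $Q$ *normalised* if it has diameter $2$ and contains $\pm v$ for some unit vector $v$. This can be arranged by a translation and a dilation. Write $\operatorname{cl}(s)=\max(-1,\min(1,s))$.

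**Proposition 2** *If $Q$ is normalised, then for all $y\in\mathbb R^d$ and $s\in\mathbb R$,*

$$\operatorname{dist}(y,Q)\ge(|\langle y,v\rangle|-1)_+,\qquad P(sv)=\operatorname{cl}(s)v.$$

**Proof** Every $q\in Q$ satisfies $|q\pm v|\le2$, and hence $|\langle q,v\rangle|\le1$. This gives the inequality. For $y=sv$, the point $\operatorname{cl}(s)v\in Q$ attains it. ■

### 3.3 Ridge Functions

Let $\mathcal R_m$ be the class of maps

$$z\mapsto\sum_{j=1}^m\phi_j(\langle w_j,z\rangle),$$

where the $w_j$ are unit vectors and the *profiles* $\phi_j$ are continuous, with scalar or vector values. It contains all one-hidden-layer networks of width $m$ with continuous activations, whatever their weights.

We call a PD-NJ-ODE *shallow of width $m$* if:

- $\rho$ and $f$ have one hidden layer each, with $m$ neurons in total, and ignore the latent state;
- their outputs are not clipped, since clipping is itself a projection;
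- the readout is affine.

The time integral of a neuron is a ridge function of $X_0$. For such a model, every map $N_t$ in (1) thus lies in $\mathcal R_m$.

Our small networks have linear or quadratic profiles. On compact sets, $s$ is the uniform limit of $\tanh(hs)/h$ as $h\to0$, and $s^2$ is the uniform limit of

$$\frac{\tanh(1+hs)+\tanh(1-hs)-2\tanh 1}{h^2\tanh''(1)}.$$

Up to an arbitrarily small error, these profiles therefore cost one and two tanh neurons respectively.

## 4. An Unbounded Separation

### 4.1 Setting

Let $Q$ be normalised and of dimension at least two. We will concentrate the input near a parabola, at a rescaled signed height $S$. For a square-integrable random variable $G$, put

$$J(G)=\|G-\operatorname{cl}(S)\|_{L^2}+\varepsilon^{-1}\|(|G|-1)_+\|_{L^2}.$$

**Lemma 3** *For $\varepsilon,\eta\in(0,1)$ there is a symmetric random variable $S$ with a continuous positive density such that*

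$$\mathbb ES^2<\infty,\qquad \mathbb ES^4=\infty,\qquad \|(|S|-1)_+\|_{L^2}<\varepsilon,$$

*and $J(aS)\ge1-\eta/2$ for all $a\in\mathbb R$.*

**Proof** Let $M\ge2$ and $p=\varepsilon^2/M^2$. Take $S_0$ symmetric, with $|S_0|=M$ with probability $p$ and $|S_0|=1$ otherwise. Then $\|(|S_0|-1)_+\|_{L^2}=\varepsilon(1-1/M)$. With $S_0$ in place of $S$,

$$J(aS_0)\ge\sqrt{1-p}\,|1-a|+|a|-1/M\ge\max\big(\sqrt{1-p},|a|\big)-1/M.$$

Choose $M$ so that $\sqrt{1-p}-1/M>1-\eta/2$.

Now let $S=S_0+\tau S_1$, where $S_1$ is an independent Student variable with three degrees of freedom. For $\tau>0$ this has the required density and moments. The perturbation changes $J$ by at most $\sqrt3\,\tau(1+|a|+|a|/\varepsilon)$. Treating $|a|\le2$ and $|a|>2$ separately, we see that all claims hold for small $\tau$. ■

### 4.2 Proving the Lower Bound

**Theorem 4** *Let $Q$ be normalised and of dimension at least two. For every $m\ge1$ and $\varepsilon,\eta\in(0,1)$ there is a problem that is $(\varepsilon,\eta)$-hard for $\mathcal R_m$. It is generated by a map $N_0\in\mathcal R_2$ with one linear and one quadratic profile, and $\mathcal E(N_0)<\varepsilon$.*

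**Proof** Choose an affine injection $\iota:\mathbb R^2\to\mathbb R^d$ that maps $[0,1]\times[-1,2]$ into $Q$. Let $z\mapsto(x(z),y(z))$ be an affine left inverse. Take $S$ from Lemma 3 and an independent $\xi$ uniform on $[0,1]$. For $0<\alpha\le1$, set

$$Z=\iota\big(\xi,\ \xi^2+\operatorname{cl}(\alpha S)\big),\qquad N_0(z)=\frac{y(z)-x(z)^2}{\alpha}\,v,\qquad F=P\circ N_0.$$

By Proposition 2, $F(Z)=\operatorname{cl}(S)v$. Also $\mathcal E(N_0)\le\|(|S|-1)_+\|_{L^2}<\varepsilon$.

We claim that the problem is hard for all sufficiently small $\alpha$. Otherwise there are a sequence $\alpha\to0$ and maps $N^\alpha\in\mathcal R_m$ that violate Definition 1. Put

$$h_\alpha=\langle N^\alpha\circ\iota,v\rangle,\qquad g_\alpha(x,s)=h_\alpha\big(x,\ x^2+\operatorname{cl}(\alpha s)\big).$$

Proposition 2 gives $J(g_\alpha(\xi,S))\le1-\eta$. The $g_\alpha$ are therefore bounded in $L^2$ of the law of $(\xi,S)$, and a subsequence converges weakly to some $g$. Since $J$ is convex and continuous,

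$$J(g(\xi,S))\le1-\eta.\tag{3}$$

*The limit satisfies a differential equation.* The function $h_\alpha$ is a sum of $m$ ridge functions on the plane. Let the $j$-th be constant along the unit vector $(a_j^\alpha,b_j^\alpha)$. In the sense of distributions,

$$\prod_{j=1}^m\big(a_j^\alpha\partial_x+b_j^\alpha\partial_y\big)h_\alpha=0.$$

Substituting $y=x^2+\alpha s$ and multiplying by $\alpha^m$, we obtain

$$\prod_{j=1}^m\Big((b_j^\alpha-2a_j^\alpha x)\,\partial_s+\alpha a_j^\alpha\,\partial_x\Big)g_\alpha=0\qquad\text{for }|s|<1/\alpha.$$

Pass to a further subsequence along which the unit vectors converge to limits $(a_j,b_j)$. Applied to a test function on $(0,1)\times\mathbb R$, the adjoint operators give functions with a common compact support that converge uniformly. The density of $(\xi,S)$ is bounded below on that support. Hence

$$\Big(\prod_{j=1}^m(b_j-2a_jx)\Big)\,\partial_s^mg=0.$$

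The product is a nonzero polynomial in $x$. Thus $\partial_s^mg=0$ away from finitely many vertical lines.

*Its average is affine.* Let $\bar g(s)=\int_0^1g(x,s)\,dx$. Testing with cutoffs in $x$ that increase to $1$ almost everywhere shows that $\bar g^{(m)}=0$. So $\bar g$ is a polynomial. Since $\bar g(S)\in L^2$ and $\mathbb ES^4=\infty$, it has the form $\bar g(s)=as+b$.

By the conditional Jensen inequality, $J(aS+b)\le J(g(\xi,S))$. The symmetry of $S$ gives $J(aS-b)=J(aS+b)$. Convexity and (3) now yield $J(aS)\le1-\eta$, which contradicts Lemma 3. ■

### 4.3 Discussion

Three tanh neurons solve this problem with error below $\varepsilon$, and with arbitrarily small error after projection. No function of that width and $\varepsilon$ bounds the width of a useful $Q$-valued network with one hidden layer. The theorem covers the rectangles, discs and triangle used by Andersson (2024).

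The assumption on the dimension is necessary, since on a line every continuous function is a ridge function. The example depends on $m$ through the steepness $1/\alpha$, which the compactness argument does not control. We quantify the role of steepness next.

## 5. Dependence on Dimension and Steepness

### 5.1 Setting

Let $\mu$ be the uniform probability measure on the unit ball of $\mathbb R^d$, and $\sigma$ the one on the unit sphere. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\sigma$ for their $L^2$ norms.

Let $\mathcal H_k\subset L^2(\sigma)$ consist of the restrictions of all homogeneous polynomials of degree $k$. Its dimension is

$$D_k=\binom{k+d-1}{d-1}.$$

By rotation invariance, its reproducing kernel $\mathcal K_k$ satisfies $\mathcal K_k(w,w)=D_k$.

Let $U_0,U_1,\dots$ be the orthonormal polynomials for the law of one coordinate under $\mu$. They are multiples of the Gegenbauer polynomials $C_k^{d/2}$. We use the classical identity (see Petrushev, 1998)

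$$\int U_k(\langle w,z\rangle)\,U_l(\langle w',z\rangle)\,d\mu(z)=\mathbb 1_{\{k=l\}}\frac{\mathcal K_k(w,w')}{D_k},\qquad |w|=|w'|=1.\tag{4}$$

The average of a function $h$ over all rotations is denoted by $\bar h$.

### 5.2 Proving the Lower Bound

We need two lemmas. The first replaces an averaged network by a polynomial, and the second bounds the slope of that polynomial.

**Lemma 5** *For every scalar $h\in\mathcal R_m$ and every integer $K\ge1$ there is a polynomial $q$ of degree less than $K$ with*

$$\|\bar h-q(|\cdot|^2)\|_\mu^2\le\frac m{D_K}\|h\|_\mu^2.$$

**Proof** Expand the profiles as $\phi_j=\sum_kc_{jk}U_k$, and put $h_k=\sum_jc_{jk}U_k(\langle w_j,\cdot\rangle)$. By (4), the $h_k$ are mutually orthogonal, and so are the $\bar h_k$. The average $\bar h_k$ vanishes for odd $k$, and $\bar h_{2k}$ is a polynomial of degree at most $k$ in $|z|^2$. Since $D_k$ increases with $k$, it suffices to prove

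$$\|\bar h_{2k}\|_\mu^2\le\frac m{D_k}\|h_{2k}\|_\mu^2.\tag{5}$$

Write $c_j=c_{j,2k}$ and $\chi=\sum_jc_j\mathcal K_{2k}(w_j,\cdot)$. Using (4) and $1\in\mathcal H_{2k}$, we find

$$\|h_{2k}\|_\mu^2=\frac{\|\chi\|_\sigma^2}{D_{2k}},\qquad \|\bar h_{2k}\|_\mu^2=\frac{(\sum_jc_j)^2}{D_{2k}}.$$

Let $A$ be the operator on $\mathcal H_k$ that multiplies by $\chi$ and projects back onto $\mathcal H_k$. For $a,b\in\mathcal H_k$ we have $ab\in\mathcal H_{2k}$, so

$$\langle Aa,b\rangle=\int\chi ab\,d\sigma=\sum_jc_j\,a(w_j)b(w_j).$$

Thus $A$ is symmetric, has rank at most $m$, and has trace $D_k\sum_jc_j$. For an orthonormal basis $(a_i)$ of $\mathcal H_k$, its Hilbert–Schmidt norm satisfies

$$\|A\|_{\rm HS}^2\le\sum_i\|\chi a_i\|_\sigma^2=D_k\|\chi\|_\sigma^2.$$

The inequality $(\operatorname{tr}A)^2\le m\|A\|_{\rm HS}^2$ now gives (5). ■

**Lemma 6** *If a polynomial $q$ of degree less than $K$ satisfies $\int_{-1}^1(|q|-1)_+^2\le50/K$, then $|q'|\le CK$ on $[-1/2,1/2]$.*

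**Proof** The trigonometric polynomial $R(\vartheta)=q(\cos\vartheta)\sin\vartheta$ has degree at most $K$. Let $M=\|R\|_\infty$. Bernstein's inequality gives $\|R'\|_\infty\le KM$, so $|R|\ge M/2$ on an interval of length $1/K$. Hence

$$\frac{(M/2-1)_+^2}{K}\le\int_{-\pi}^{\pi}(|R|-1)_+^2\,d\vartheta\le\int_{-\pi}^{\pi}(|q(\cos\vartheta)|-1)_+^2\,|\sin\vartheta|\,d\vartheta\le\frac{100}K.$$

It follows that $M\le22$. Differentiating $q(\cos\vartheta)=R(\vartheta)/\sin\vartheta$ on $[\pi/3,2\pi/3]$ proves the claim. ■

**Theorem 7** *Let $d\ge3$, and let $Q\subset\mathbb R^d$ be normalised and contain a ball of radius $r$. For $\varepsilon\in(0,1)$ and $L\ge2$ there is a problem, generated by a map $N_0\in\mathcal R_d$ with quadratic profiles, such that*

$$\mathcal E(N_0)<\varepsilon,\qquad \mathcal E(0)\ge1/2,\qquad \operatorname{Lip}(F)\le2dL/r,$$

*and the following holds. If $1\le K\le L$ is an integer and $N\in\mathcal R_m$ satisfies*

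$$m\le\frac{K^2D_K}{L^3},\qquad \mathcal V(N)\le\frac{\varepsilon}{dL^{3/2}},\tag{6}$$

*then $\mathcal E(N)^2\ge\mathcal E(0)^2-CK/L$.*

**Proof** Use input coordinates in which the given ball is the unit ball. This does not change $\mathcal R_m$. Let

$$u(z)=d(|z|^2-1)+1.$$

On the ball, $|u|\le d-1$. Under $\mu$, the density of $u$ on $[-1,1]$ is at least $\frac12(1-2/d)^{d/2-1}\ge1/(2e)$.

Let $\nu$ be the rotation-invariant law under which $u$ is uniform on $[-1/L,1/L]$. Then $d\nu/d\mu\le eL$. Set

$$p=\frac{\varepsilon^2}{d^2L^2},\qquad Z\sim(1-p)\nu+p\mu,\qquad N_0=Lu\,v,\qquad F=\operatorname{cl}(Lu)\,v.$$

Since $N_0=F$ on the support of $\nu$, we have $\mathcal E(N_0)^2<pd^2L^2=\varepsilon^2$. Moreover,

$$\tfrac14\le\tfrac{1-p}3\le\mathcal E(0)^2\le\tfrac13+p.$$

The target is constant outside the ball. Inside it, $|\nabla u|\le2d/r$ in the original coordinates, which gives the Lipschitz bound.

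Let $N$ satisfy (6) and put $h=\langle N,v\rangle$. By Proposition 2,

$$\|(|h|-1)_+\|_\mu\le\mathcal V(N)/\sqrt p\le L^{-1/2}.$$

In particular $\|h\|_\mu\le2$. Lemma 5 provides a polynomial $q$ of degree less than $K$ with

$$\|\bar h-q(u)\|_\mu\le2KL^{-3/2}\le2L^{-1/2}.\tag{7}$$

Jensen's inequality gives $\|(|\bar h|-1)_+\|_\mu\le L^{-1/2}$, so $\|(|q(u)|-1)_+\|_\mu\le3L^{-1/2}$. The density bound then yields

$$\int_{-1}^1(|q|-1)_+^2\le18e/L\le50/K.$$

By Lemma 6, $|q(u)-q(0)|\le CK/L$ on the support of $\nu$. Under $\nu$, the radial function $Lu$ has mean zero and is bounded by $1$. Together with (7), this gives

$$\int Lu\,h\,d\nu=\int Lu\,\bar h\,d\nu\le\frac{CK}L+\sqrt{eL}\,\|\bar h-q(u)\|_\mu\le\frac{CK}L.$$

Therefore

$$\mathcal E(N)^2\ge(1-p)\int(h-Lu)^2\,d\nu\ge(1-p)\Big(\frac13-\frac{CK}L\Big).$$

Since $p\le1/L$, the theorem follows. ■

### 5.3 Discussion

Fix a small $\eta>0$. In fixed dimension, taking $K=\lfloor\eta L\rfloor$ shows that a $Q$-valued network needs a width of order $L^{d-2}$ to improve noticeably on the zero forecast. Taking $K=d$ and $L=d/\eta$ rules out all widths up to $\eta^32^{d-1}/d$. With a projection, $2d$ tanh neurons suffice in both cases.

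No example can raise the exponent $d-2$ above $d-1$.

**Proposition 8** *Let $Q\subset\mathbb R^d$ be normalised, with $d\ge2$. Let $F:Q\to Q$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\eta<1$. There is an $N\in\mathcal R_m$ with $m\le(C\Lambda\sqrt d/\eta)^{d-1}$ such that $N(Q)\subset Q$ and $|N-F|\le\eta$ on $Q$.*

**Proof** We have $Q\subset[-2,2]^d$. Convolve $F(P(2\cos\vartheta_1,\dots,2\cos\vartheta_d))$ in each variable with a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree at most $k$, with unit mass and second moment at most $C/k^2$.

The result is a polynomial $N$ of total degree at most $dk$ in the variables $z_i=2\cos\vartheta_i$. Its values on the cube are averages of points of $Q$, and $|N-F|\le C\Lambda\sqrt d/k$ on $Q$.

All polynomials of degree at most $dk$ are sums of ridge functions in $D_{dk}$ fixed directions (Pinkus, 2015, Chapter 5), and $D_{dk}\le(3ek)^{d-1}$. Take $k=\lceil C\Lambda\sqrt d/\eta\rceil$. ■

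The inputs above are concentrated near a hypersurface. If we leave the bounded setting, a related obstruction holds for standard Gaussian inputs.

**Proposition 9** *Let $Z\sim\mathcal N(0,I_d)$ and $\zeta=(|Z|^2-d)/\sqrt{2d}$. If a scalar $h\in\mathcal R_m$ has profiles of polynomial growth and $|h|\le1$ on $\mathbb R^d$, then*

$$\mathbb E[h(Z)\zeta]\le8\lceil\log_2(2m)\rceil/\sqrt{2d}.$$

**Proof** Expand the profiles in orthonormal Hermite polynomials, with coefficients $c_{jk}$. The component of $h$ of degree $2k$ has the same norm as the tensor $\sum_jc_{j,2k}w_j^{\otimes2k}$. Viewed as a $d^k\times d^k$ matrix, this tensor has rank at most $m$ and trace $\tau_k=\sum_jc_{j,2k}$. Hence $|\tau_k|\le\sqrt m$.

For $|s|<1$, the law of $\sqrt{1+s}\,Z$ has a square-integrable density with respect to that of $Z$. We may thus integrate term by term:

$$B(s):=\mathbb E\,h(\sqrt{1+s}\,Z)=\sum_{k\ge0}\tau_k\frac{\sqrt{(2k)!}}{2^kk!}\,s^k.$$

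The coefficients are at most $\sqrt m$ in absolute value, and $|B|\le1$. The Taylor polynomial of degree $K=\lceil\log_2(2m)\rceil$ is therefore bounded by $2$ on $[-1/2,1/2]$. Bernstein's inequality gives $B'(0)\le4K$. Finally, $B'(0)=\frac12\mathbb E[h(Z)(|Z|^2-d)]$. ■

The asymptotically standard normal signal $\zeta$ is a sum of $d$ quadratic neurons. A network as in Proposition 9 needs $e^{\Omega(\sqrt d)}$ neurons to have covariance bounded away from zero with it.

## 6. The Full Architecture

### 6.1 Setting

The preceding examples do not survive a second hidden layer, since two ReLU neurons compute $\operatorname{cl}$. For deeper or recurrent models we place the difficulty in $Q$ instead. We only need a bound on the size of the model class.

A *$\delta$-net* of a class is a set of maps such that each member of the class is within $\delta$ of one of them, uniformly on the unit ball.

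Fix a depth and a Lipschitz activation. Let $\mathcal G_m$ consist of the maps $N_t$, $t\in[0,2]$, of all PD-NJ-ODE models of at most that depth whose hidden widths, latent dimension, absolute weights and clipping radii are at most $m$. Dependence on the latent state and a nonlinear readout are allowed.

**Lemma 10** *For $m\ge d\ge2$ and $\delta\in(0,1)$, the class $\mathcal G_m$ has a $\delta$-net whose cardinality has logarithm at most $m^{C_0}\log(2/\delta)$. Here $C_0$ depends only on the depth and the activation.*

**Proof** Since the signature is $(1,0,0,\dots)$, only $m^{O(1)}$ parameters affect $N_t$. There are also only $m^{O(1)}$ choices of layer sizes.

Clipping gives $|H_t|\le3m$ for $t\le2$. For such states and $|X_0|\le1$, each network is $m^{O(1)}$-Lipschitz in its inputs and parameters. By Gronwall's inequality, $N_t(X_0)$ is $\exp(m^{O(1)})$-Lipschitz in $t$ and the parameters. A grid of mesh $\delta\exp(-m^{O(1)})$ in these variables gives the net. ■

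### 6.2 Proving the Lower Bound

**Theorem 11** *Let $0<\varepsilon\le\eta\le1/2$ and $\delta=\eta/10$, and let $d\ge d_0(\varepsilon,\eta)$. Suppose a class $\mathcal G$ of maps $\mathbb R^d\to\mathbb R^d$ has a $\delta$-net whose cardinality has logarithm at most $e^{\delta^2d/5}$.*

*Then there are a polytope $Q\subset\mathbb R^d$ and a problem on $Q$ that is $(\varepsilon,\eta)$-hard for $\mathcal G$. It is generated by the linear map $N_0(z)=z/\delta$, and $\mathcal E(N_0)<\varepsilon$.*

**Proof** Let $M=\lfloor e^{\delta^2d/4}\rfloor$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product greater than $\delta$ with probability at most $e^{-\delta^2d/2}$. A union bound gives a set $W$ of $M$ unit vectors with pairwise inner products at most $\delta$.

For $N\in\mathcal G$ and $w\in W$, let $a_N(w)$ be $\langle N(\delta w),w\rangle$ clipped to $[0,1]$. Write $a_N(A)$ for its average over a subset $A\subset W$.

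Draw $A$ uniformly among the subsets of size $k=\lfloor\varepsilon^2M\rfloor$. For each fixed map $N$, the inequality of Hoeffding (1963) for sampling without replacement gives

$$\mathbb P\big(a_N(A)<a_N(W)-\delta\big)\le e^{-2k\delta^2}.$$

For large $d$ we have $2k\delta^2>e^{\delta^2d/5}$. A union bound over the net therefore yields a set $A$ with

$$a_N(A)\ge a_N(W)-3\delta\qquad\text{for all }N\in\mathcal G.\tag{8}$$

With $e_1,\dots,e_d$ the standard basis, define

$$Q=\operatorname{conv}\big((W\setminus A)\cup\delta W\cup\{\pm\delta e_1,\dots,\pm\delta e_d\}\big).$$

This polytope lies in the unit ball and has $0$ in its interior. Let $Z$ be uniform on $\delta W$ and let $F=P\circ N_0$. Then $\mathcal E(N_0)^2\le(1-\delta)^2k/M<\varepsilon^2$.

Now let $N\in\mathcal G$. For $w\notin A$ we have $F(\delta w)=w$, so $|N(\delta w)-F(\delta w)|\ge1-a_N(w)$. Thus

$$\mathcal E(N)\ge1-a_N(W)-\varepsilon^2.$$

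For $w\in A$, all of $Q$ lies in the half-space $\langle\cdot,w\rangle\le\delta$, so $\operatorname{dist}(N(\delta w),Q)\ge a_N(w)-\delta$. For large $d$ we also have $\sqrt{k/M}\ge(1-\delta)\varepsilon$. By (8),

$$\mathcal V(N)\ge\sqrt{k/M}\,\big(a_N(A)-\delta\big)_+\ge\varepsilon\big(a_N(W)-5\delta\big).$$

Combining the two bounds gives $\mathcal E(N)+\mathcal V(N)/\varepsilon\ge1-\varepsilon^2-5\delta\ge1-\eta$. ■

### 6.3 Discussion

By Lemma 10, for large $d$ the theorem applies to $\mathcal G_m$ with $m=\lfloor\exp(c\eta^2d)\rfloor$, where $c>0$ depends only on the depth and the activation. In contrast, $2d$ ReLU neurons represent $N_0$ exactly, and the Lipschitz constant of the target does not depend on $d$.

The polytope has exponentially many vertices, so projecting onto it may be expensive. The theorem shows that a penalty need not avoid this expense. Information about $Q$ that the projection would supply must instead be stored in the weights.

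## 7. Processes Satisfying the Assumptions

Given a problem $(Z,F)$, choose a $C^1$ function $b:[0,2]\to[0,1]$ with $b(0)=0$ and $b=1$ on $[1,2]$. Put

$$X_t=(1-b(t))Z+b(t)F(Z).$$

We observe $X$ completely at time $0$ and at an independent time $t_1\in[1,2]$ with $\mathbb P(t_1>t)=(2-t)^2$.

The process is continuous and stays in $Q$. It is determined by $X_0$, so the optimal prediction is $\hat X=X$. This prediction and its time derivative are bounded continuous functions of $(t,X_0)$. The two observations are complete and at least one time unit apart. Assumptions 1–6 of Andersson (2024) therefore hold.

We measure a model by

$$\operatorname{err}(Y)=\|Y_{t_1-}-\hat X_{t_1-}\|_{L^2}.$$

The *static* model $Y_t\equiv N(X_0)$ is obtained by taking $f=0$, $\rho=N(X_0)$ and the identity readout. It has error $\mathcal E(N)$ and objective $\mathcal E(N)^2+2\lambda\mathcal V(N)^2$. In particular, the zero forecast has objective at most $1$.

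**Theorem 12** *Let the problem be generated by $N_0$, with $\mathcal E(N_0)<\varepsilon<1$, and let $\lambda>0$.*

*(a) The projection of the static model $N_0$ has error zero. Every model whose objective is at most that of the static model $N_0$ satisfies*

$$\operatorname{err}(Y)\le\varepsilon\sqrt{1+2\lambda}.$$

*In (b) and (c), let $Y$ be a model whose penalty term in (2) is at most $1$. This holds whenever its objective is no larger than that of the zero forecast.*

*(b) If the problem is $(\varepsilon,\eta)$-hard for a class containing all maps $N_t$ of $Y$, then*

$$\operatorname{err}(Y)\ge1-\eta-\frac2{\varepsilon\sqrt\lambda},\qquad \operatorname{err}(P\circ Y)\ge1-\eta-\frac4{\varepsilon\sqrt\lambda}.$$

*(c) Take the problem of Theorem 7 and an integer $1\le K\le L$. If $Y$ is shallow of width $m\le K^2D_K/L^3$, then*

$$\operatorname{err}(Y)^2\ge\mathcal E(0)^2-\frac{CK}L-\frac{2dL^{3/2}}{\varepsilon\sqrt\lambda}.$$

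**Proof** The first claim holds because $F=P\circ N_0$. The triangle inequality gives $\operatorname{err}(Y)^2\le\Psi'(Y)$, and the static model $N_0$ has objective at most $(1+2\lambda)\varepsilon^2$. This proves (a).

For the remaining parts, retain only the penalty incurred before $t_1$. By independence,

$$\lambda\int_1^2(2-t)^2\,\mathcal V(N_t)^2\,dt\le1.$$

The density of $t_1$ is $2(2-t)$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\,\mathcal V(N_{t_1})\le2/\sqrt\lambda.\tag{9}$$

We also have $\operatorname{err}(Y)^2=\mathbb E[\mathcal E(N_{t_1})^2]$, and hence $\operatorname{err}(Y)\ge\mathbb E\,\mathcal E(N_{t_1})$. Definition 1 and (9) give the first bound in (b). The second follows in the same way from $\mathcal E(P\circ N)\ge\mathcal E(N)-\mathcal V(N)$ and $\varepsilon<1$.

By (9) and Markov's inequality, $N_{t_1}$ fails the second condition in (6) with probability at most $2dL^{3/2}/(\varepsilon\sqrt\lambda)$. Applying Theorem 7 on the complementary event and using $\mathcal E(0)\le1$ proves (c). ■

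Part (b) applies to shallow models through Theorem 4 and to the full architecture through Theorem 11. It uses only the size of the penalty term. It therefore also covers the combination proposed in Section 6.3 of Andersson (2024), where the penalty is evaluated before a projection.

For sharpness, let $\lambda\ge1024$, $\varepsilon=8/\sqrt\lambda$ and $\eta=1/4$. In either of these two settings, every model whose objective is no larger than that of the zero forecast satisfies

$$\operatorname{err}(Y)\ge\frac12\ge\frac1{24}\,\varepsilon\sqrt{1+2\lambda}.$$

This includes every minimiser. The factor in (a) is thus optimal up to an absolute constant.

## 8. Conclusion

The convergence theorem of Andersson (2024) for the penalty fixes the process and $\lambda$ and lets the networks grow. Our results are consistent with it, but they limit any quantitative version. A projection preserves the accuracy of a given network. A penalty can multiply its error by a factor of order $\sqrt\lambda$, even when the penalised model is much larger.

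For shallow models this happens on every compact convex set of dimension at least two, at any prescribed width. For the full model with fixed depth and bounded weights, it happens on suitable polytopes up to sizes exponential in the dimension. These are worst-case statements about approximation and make no claim about typical datasets.

We leave open the exact worst-case exponent between $d-2$ and $d-1$ in Section 5, and the rate of growth in the plane.
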